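\documentclass[11pt]{amsart}

\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\lin}{\mathrm{lin}}

\begin{document}

\title[Testing the $\alpha$-Brownian bridge from few observations]{Sharp limits for testing the $\alpha$-Brownian bridge \\ from finitely many adaptive observations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We consider the test of $H_0:\alpha=\alpha_0$ against $H_1:\alpha=\alpha_1$ for the $\alpha$-Brownian bridge on $[0,T]$, where $0<T<1$ and $\alpha_0,\alpha_1\geq0$ are distinct with $\alpha_0+\alpha_1>1$. The most powerful test, whose critical values were found by G\"orgens, uses the whole path. We determine how much power must be lost, at a fixed level, by a test that makes finitely many adaptively chosen observations, $n$ on average under $H_0$. As $n\to\infty$, the minimal loss is $\exp(-(\frac32+o(1))(n/K_\pt)^{2/3})$ if values of the path are observed, and $\exp(-(1+o(1))(n/K_\lin)^2)$ if continuous linear functionals are observed. Both constants are identified. For linear functionals we also prove an exact result: every adaptive test can be reproduced, with the same number of observations, by reading G\"orgens' Karhunen-Lo\`eve coefficients in order. For $\alpha_0+\alpha_1<1$ no sequence of functionals has this property.
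\end{abstract}

\maketitle

\section{Introduction}\label{S:Intro}

Let $W$ be a standard Brownian motion and $\alpha\geq0$. The $\alpha$-Brownian bridge is the solution of
\[ dX_t=dW_t-\frac{\alpha X_t}{1-t}\,dt,\qquad X_0=0,\quad 0\leq t<1. \]
We fix distinct $\alpha_0,\alpha_1\geq0$, a time $0<T<1$ and a level $0<q<1$, and test $H_0:\alpha=\alpha_0$ against $H_1:\alpha=\alpha_1$ from $(X_t)_{t\in[0,T]}$. Except in Proposition~\ref{P:Neg} we assume that
\[ \kappa:=\alpha_0+\alpha_1-1>0. \]
The symbols $\Prob$ and $\E$ refer to $H_0$.

G\"orgens~\cite{Gor} solved this problem for a fully observed path, and we use the following results of his. The likelihood ratio is $\phi(\psi)$, where $\phi(y)=\exp((\alpha_0-\alpha_1)(y+\ln(1-T))/2)$ and
\[ \psi=\frac{X_T^2}{1-T}+\kappa\int_0^T\frac{X_t^2}{(1-t)^2}\,dt=:\int X^2\,d\mu. \]
Under $\Prob$ the path has a Karhunen-Lo\`eve expansion $X=\sum_{k\geq1}Z_ke_k$. The functions $e_k$ are smooth on $[0,T]$ and orthonormal in $L_2(\mu)$, and the coefficients $Z_k=\int Xe_k\,d\mu$ are independent centered normal variables. We number them so that their variances $\lambda_k$ decrease. Then
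\begin{equation}\label{E:KL}
\psi=\sum_{k=1}^\infty Z_k^2,\qquad k^2\lambda_k\longrightarrow\Lambda:=\frac{\kappa\ln^2(1-T)}{\pi^2}.
\end{equation}
The Neyman--Pearson test rejects $H_0$ if $\phi(\psi)>\phi(c)$, where $c>0$ is determined by $q$ and can be computed from~\eqref{E:KL} by Smirnov's formula. We denote its power by $p^*$.

We ask how close one can come to $p^*$ with finitely many observations. A \emph{linear rule} observes $\int X\,d\nu_1,\int X\,d\nu_2,\dots$ for finite signed measures $\nu_k$ on $[0,T]$, stops after an almost surely finite number $N$ of observations, and takes a decision. Each measure, the choice to stop and the decision may depend measurably on the values seen so far and on an independent random seed. A \emph{point rule} is a linear rule that only observes values $X_t$, at times that may come in any order. Let $\Delta_\pt(n)$ be the infimum of $p^*$ minus the power, taken over all point rules of level at most $q$ with $\E N\leq n$. Define $\Delta_\lin(n)$ in the same way with linear rules.

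Our first result involves the functional
\[ J=\left(\int_0^T\left|\frac{\kappa X_t}{(1-t)^2}\right|^{2/3}dt\right)^{3/2}. \]

\begin{theorem}\label{T:Pt}
The limit $K_\pt=\lim_{\delta\downarrow0}(2\delta)^{-1}\E[J;|\psi-c|\leq\delta]$ exists in $(0,\infty)$, and
\[ \ln\frac1{\Delta_\pt(n)}\sim\frac32\left(\frac n{K_\pt}\right)^{2/3}\qquad\text{as }n\to\infty. \]
\end{theorem}

For linear rules the best choice of observations can be found exactly. It is the expansion of~\cite{Gor}, whatever the level and whatever the cost attached to $N$.

\begin{theorem}\label{T:Sim}
For every linear rule there is a rule that observes $Z_1,Z_2,\dots,Z_N$, in this order, and gives the same joint distribution of $N$, the decision and $\psi$, both under $H_0$ and under $H_1$.
\end{theorem}

The sign of $\kappa$ matters here: for $\kappa<0$ no sequence of functionals has this property (Proposition~\ref{P:Neg}). From Theorem~\ref{T:Sim} we obtain

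\begin{theorem}\label{T:Lin}
Let $K_\lin=\sqrt{2\Lambda}\;\E[(c-\psi)^{-1/2};\psi<c]$. Then $0<K_\lin<\infty$ and
\[ \ln\frac1{\Delta_\lin(n)}\sim\left(\frac n{K_\lin}\right)^2\qquad\text{as }n\to\infty. \]
\end{theorem}

In particular no rule of level $q$ with $\E N<\infty$ has power $p^*$. The fast decay in Theorems~\ref{T:Pt} and~\ref{T:Lin} requires a random sample size, as the next result shows.

\begin{prop}\label{P:Fix}
If the condition $\E N\leq n$ is replaced by $N\leq n$, then the minimal loss of power has exact order $n^{-2}$ for point rules and $n^{-3}$ for linear rules.
\end{prop}

\begin{remark}
The following heuristic explains Theorem~\ref{T:Pt} and guides its proof. With $N$ well placed points, $\psi$ is known up to a normal error with standard deviation $J/(\sqrt3N)$. Paths with $|\psi-c|\approx\delta=e^{-u}$ have probability of order $\delta$, and a wrong decision on them costs about $\delta$. For a total loss $e^{-\ell}$ we may therefore err on them with probability $e^{-\ell}\delta^{-2}=e^{-z(u)^2/2}$, where
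\begin{equation}\label{E:z}
z(u)=\sqrt{2\ell-4u},\qquad \frac2{\sqrt3}\int_0^{\ell/2}z(u)\,du=\left(\frac{2\ell}3\right)^{3/2}.
\end{equation}
This takes $Jz(u)/(\sqrt3\delta)$ points. Integration over $\delta$ gives $\E N\approx K_\pt(2\ell/3)^{3/2}$.
\end{remark}

The choice of finitely many linear functionals for discriminating two Gaussian processes goes back to Kadota and Shepp~\cite{KS}. They optimized the Hellinger integral over a fixed number of functionals chosen in advance, and were led to coefficients of a simultaneously orthogonal expansion. For the approximation of linear operators under a Gaussian measure it is known that adaption does not help when the number of observations is fixed~\cite{TWW}. Theorem~\ref{T:Sim} concerns the error probabilities themselves and allows both adaption and stopping. The last step of its proof is the intertwining construction of Diaconis and Fill~\cite{DF}.

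The closest work on point observations is that of M\"uller-Gronbach~\cite{MG}. He found the minimal $L_p$-error, of order $1/n$, for approximating the solution of a stochastic differential equation from $n$ adaptive observations of the driving Brownian motion on average. The $2/3$-norm of a random weight and the corresponding placement of points are taken from there. Refining only those paths that lie near a threshold is a known device in Monte Carlo methods; see~\cite{HST} and its references, where upper bounds on the cost are given. Meng and Rei{\ss}~\cite{MR} bound the density of the log-likelihood ratio of Ornstein-Uhlenbeck paths and deduce that the excess risk of a classifier is essentially quadratic in the estimation error. The upper bounds in Proposition~\ref{P:Fix} rest on the same effect. We know of no earlier lower bound on the loss of power under a constraint on $\E N$ in this problem.

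Section~\ref{S:Prel} collects three lemmas. Point rules are treated in Section~\ref{S:Pt} and linear rules in Section~\ref{S:Lin}. Section~\ref{S:OU} covers Ornstein-Uhlenbeck processes and the case $\kappa<0$. The lemmas and Proposition~\ref{P:Fix} are proved in Section~\ref{S:Details}.

\section{Preliminary results}\label{S:Prel}

The letter $C$ denotes positive constants that may change from one occurrence to the next. They depend only on $\alpha_0,\alpha_1,T,q$ and on a number $\eta\in(0,1/4)$ when one has been fixed.

We use two standard facts. First, given the seed and the data collected by a rule, $X$ has the Gaussian conditional distribution it would have if the same functionals had been chosen in advance. This follows by induction on the number of observations; see~\cite{TWW}. Second, call $Y$ \emph{quadratic} if it is an $L_2$-limit of polynomials of degree at most two in the values of a Gaussian process. Then, by~\cite[Theorem~6.7]{Jan},
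\begin{equation}\label{E:Chaos}
\Prob(|Y|>y\|Y\|_2)\leq Ce^{-y/C},\qquad y\geq0.
\end{equation}

\subsection{Reduction to Brownian motion}

Let $\omega:[0,T]\to[0,1]$ be the increasing bijection with $\omega'(t)$ proportional to $(1-t)^{-2\alpha_0}$, and let $g=(\omega')^{-1/2}$. Under $\Prob$ we have $X_t=(1-t)^{\alpha_0}\int_0^t(1-s)^{-\alpha_0}dW_s=g(t)B_{\omega(t)}$ with a standard Brownian motion $B$ on $[0,1]$. Point rules for $X$ are thus the same as point rules for $B$. Define the smooth positive function $w$ by $w(\omega(t))=\kappa g(t)^4/(1-t)^2$. A substitution gives
\[ \psi=\frac{g(T)^2}{1-T}B_1^2+\int_0^1w(t)B_t^2\,dt,\qquad J=\left(\int_0^1|w(t)B_t|^{2/3}dt\right)^{3/2}. \]
We put $D=1+\sup_{s\neq t}|B_t-B_s|/|t-s|^{1/3}$. Then $\|B\|_\infty\leq D$ and $J\leq CD$, and Fernique's theorem gives $\Prob(D>y)\leq Ce^{-y^2/C}$.

\subsection{Paths near the threshold}

We need bounds that remain small relative to the probability that $\psi$ lies in a short interval. We write $|A|$ for Lebesgue measure.

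\begin{lemma}\label{L:Dens}
\textup{(i)} Let $F$ be a continuous functional on $C([0,T])$ of at most linear growth that is positive on all non-zero paths. Then the measure $A\mapsto\E[F(X);\psi\in A]$ has a continuous density $f_F$ on $\mathbb R$, positive on $(0,\infty)$.

\textup{(ii)} The density $f=f_1$ of $\psi$ and the densities of $S_n=Z_1^2+\dots+Z_n^2$, $n\geq2$, are at most $C$ everywhere and at least $1/C$ on $[c/2,2c]$.

\textup{(iii)} For every quadratic functional $Y$ of $X$, every Borel set $A$ and $y\geq0$,
\[ \Prob(|Y|>y\|Y\|_2,\ \psi\in A)+\Prob(D>y,\ \psi\in A)\leq C|A|e^{-\sqrt y/C}. \]
\end{lemma}

In particular $K_\pt=f_J(c)$ and $K_\lin$ lie in $(0,\infty)$.

\subsection{From tests to guesses}

Suppose that a rule guesses whether $\psi>x$ or $\psi<x$. We define its \emph{risk} by
\[ \rho_x=\E\big[|\phi(\psi)-\phi(x)|;\ \text{the guess is wrong}\big]. \]
We identify such a rule with the test that rejects $H_0$ when the guess says that $\phi(\psi)>\phi(x)$. For $|x-c|\leq1$ and all $y$,
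\begin{equation}\label{E:Phi}
C^{-1}\min(|y-x|,1)\leq|\phi(y)-\phi(x)|\leq C|y-x|e^{C|y-x|}.
\end{equation}

\begin{lemma}\label{L:Risk}
\textup{(i)} A test of level at most $q$ has power at most $p^*-\rho_c$.

\textup{(ii)} There is $C_1$ such that the following holds for small $\varepsilon>0$. If for each of the two thresholds $x=c\pm C_1\sqrt\varepsilon$ we have a rule with $\rho_x\leq\varepsilon$, then a random choice between them gives a test of level $q$ and power at least $p^*-C\varepsilon$.

\textup{(iii)} $\E[\phi(\psi)^p]<\infty$ for some $p>1$.
\end{lemma}

It is therefore enough to find the expected number of observations needed for risk $e^{-\ell}$ as $\ell\to\infty$. Estimates involving $\ell$ are meant for all large $\ell$. We call an event \emph{negligible} if its probability is at most $C\exp(-\ell^{11/10}/C)$. By~(iii) and H\"older's inequality, a negligible event contributes $o(e^{-\ell})$ to the risk.

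\subsection{The conditional distribution of $\psi$}

Consider a point rule whose observations include $B_1$. Let $\G$ be generated by its seed and its data, and let $m=\E[\psi\mid\G]$. The observation times cut $[0,1]$ into intervals $I_1,\dots,I_k$ of maximal length $h$. Let $\hat B$ be the piecewise linear interpolant of $B$ at their endpoints.

\begin{lemma}\label{L:Cond}
We have $\psi=m+U+R$, where, given $\G$, the variable $U$ is centered normal with some variance $\sigma^2$, and:
\begin{enumerate}
\item[(i)] $\sigma\leq Ch\|\hat B\|_\infty$, and $\Prob(|R|>y\mid\G)\leq C\exp(-y/(Ch^{3/2}))$ for $y\geq0$;
\item[(ii)] $3\sigma^2=\sum_iy_i^2|I_i|^3$, where $y_i\geq0$ and $\big|y_i-|w(t)B_t|\big|\leq CDh^{1/3}$ for $t\in I_i$;
\item[(iii)] $\sqrt3\,\sigma k\geq J-CDh^{2/9}$.
\end{enumerate}
\end{lemma}

\section{Point observations}\label{S:Pt}

By Lemma~\ref{L:Risk}, Theorem~\ref{T:Pt} follows from the two propositions of this section.

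\subsection{The lower bound}

\begin{prop}\label{P:Low}
Every point rule with $\rho_c\leq e^{-\ell}$ satisfies
\[ \E N\geq(K_\pt-o(1))(2\ell/3)^{3/2}, \]
where the $o(1)$ does not depend on the rule.
\end{prop}

\begin{proof}
Fix $\eta$. Let $\eta\ell\leq u\leq(1/2-\eta)\ell$, $\delta=e^{-u}$ and $z=z(u)$. Then $4\eta\ell\leq z^2\leq2\ell$ and $e^{-\ell}=\delta^2e^{-z^2/2}$. We claim that
\begin{equation}\label{E:Claim}
\Prob\left(|\psi-c|\leq\delta,\ D\leq\ell,\ J\geq\eta,\ N\leq(1-3\eta)\frac{Jz}{\sqrt3\,\delta}\right)\leq\delta e^{-\ell/C}.
\end{equation}

After the rule has made its guess, observe $B$ also at the points $i/\lceil1/\delta\rceil$, and apply Lemma~\ref{L:Cond} to the enlarged data. The guess is $\G$-measurable, $h\leq\delta$ and $k\leq N+\lceil1/\delta\rceil$. On the event in~\eqref{E:Claim} we have $Dh^{2/9}=o(J)$ and $\lceil1/\delta\rceil=o(Jz/\delta)$. By Lemma~\ref{L:Cond}(iii), that event is therefore contained in
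\[ E=\left\{\|\hat B\|_\infty\leq\ell,\ \ \delta\leq(1-2\eta)z\sigma\right\}\in\G. \]
On $E$ we have $\delta/z\leq\sigma\leq C\ell\delta$. Since $\delta\leq e^{-\eta\ell}$, Lemma~\ref{L:Cond}(i) gives $\Prob(|R|>\sigma\mid\G)\leq e^{-\ell^2}$ there. We split $E$ according to $d=|m-c|/\sigma$.

Let $E_1=E\cap\{d\leq(1-\eta)z\}$. On $E_1$, each of the events $\psi\geq c+\sigma$ and $\psi\leq c-\sigma$ has conditional probability at least
\[ \Prob\big(U\geq((1-\eta)z+2)\sigma\mid\G\big)-e^{-\ell^2}\geq e^{-(1-\eta)z^2/2}. \]
The guess is wrong on one of them. Hence~\eqref{E:Phi} gives
\[ \delta^2e^{-z^2/2}\geq\rho_c\geq\frac\delta{Cz}\,e^{-(1-\eta)z^2/2}\,\Prob(E_1), \]
that is, $\Prob(E_1)\leq C\delta ze^{-\eta z^2/2}$.

Let $E_2=E\cap\{(1-\eta)z<d\leq\ell\}$. On $E_2$ we have $|\psi-c|\leq C\ell^2\delta$ with conditional probability at least $1/2$. Since $f$ is bounded, $\Prob(E_2)\leq C\ell^2\delta$. Moreover, on $E_2$ the inequality $|\psi-c|\leq\delta$ forces $|U+R|\geq\eta z\sigma$. Thus
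\[ \Prob(E_2,\ |\psi-c|\leq\delta)\leq C\ell^2\delta\big(e^{-(\eta z-1)^2/2}+e^{-\ell^2}\big). \]

Finally, on $E\cap\{d>\ell\}$ the same inequality forces $|U+R|\geq(\ell-z)\sigma$, which has conditional probability at most $Ce^{-\ell^2/C}$. The three bounds prove~\eqref{E:Claim}.

Now take $u=j\eta$ with $j$ an integer, and let $A_j=\{e^{-\eta}\delta<|\psi-c|\leq\delta\}$. By Lemma~\ref{L:Dens}, uniformly over the admissible $j$,
\[ \E[J;A_j,\ J\geq\eta]\geq2(1-e^{-\eta})\delta\,\big(K_\pt-\eta f(c)-o(1)\big). \]
The event $D>\ell$ and the event in~\eqref{E:Claim} contribute $o(\delta)$ to this expectation, because $J\leq CD$. Therefore
\[ \E[N;A_j]\geq(1-3\eta)(1-e^{-\eta})\big(K_\pt-\eta f(c)-o(1)\big)\frac{2z(j\eta)}{\sqrt3}. \]
The $A_j$ are disjoint, and $\sum_j\eta z(j\eta)\sim\int_{\eta\ell}^{(1/2-\eta)\ell}z(u)\,du$. We sum over $j$, let $\ell\to\infty$ and then $\eta\to0$, and use~\eqref{E:z}.
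\end{proof}

\subsection{A rule that attains the bound}

\begin{prop}\label{P:Up}
Let $K>K_\pt$. For large $\ell$ and $|x-c|\leq1/\ell$ there is a point rule with $\E N\leq K(2\ell/3)^{3/2}$ and $\rho_x\leq e^{-\ell+o(\ell)}$, uniformly in $x$.
\end{prop}

\begin{proof}
Fix $\eta$ and put
\[ a=\ell^{2/5},\quad j_0=\lceil\log_2\ell^{7/5}\rceil,\quad j_1=\left\lfloor\frac\ell{2\ln2}\right\rfloor,\quad h_j=2^{-j},\quad z_j=z(j\ln2)+a. \]
Let $m_j$ be the conditional expectation of $\psi$ given the values of $B$ on the dyadic grid of mesh $h_j$. The rule has three steps.

\emph{Step 1.} Observe the grids of levels $j=j_0,j_0+1,\dots,j_1$ until $|m_j-x|\geq ah_j$. If this never happens, guess according to the sign of $m_{j_1}-x$ and stop. Otherwise let $j$ be the level reached, and put $\delta=|m_j-x|$ and $s=(1-2\eta)\delta/z_j$.

\emph{Step 2.} For each cell $I$ of this grid, with right endpoint $t_I$, put $Y_I=|w(t_I)B_{t_I}|+\eta$, and let $\Sigma=\sum_IY_I^{2/3}h_j$. Divide $I$ into
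\[ k_I=\left\lceil\frac{\Sigma^{1/2}Y_I^{2/3}h_j}{\sqrt3\,s}\right\rceil \]
equal parts and observe $B$ at the new points. There are at most $\Sigma^{3/2}/(\sqrt3s)$ of them. Let $m,U,R,\sigma$ be the quantities of Lemma~\ref{L:Cond} for the data collected so far. If $\sigma\leq s$ and $|m-x|\geq(1-\eta)\delta$, guess according to the sign of $m-x$ and stop.

\emph{Step 3.} Observe the grids of levels $i=j,j+1,\dots$ until $|m_i-x|>\ell^2h_i$ or $i=j_1$. Guess according to the sign of $m_i-x$.

\smallskip
\emph{Two good events.} Let $\Omega$ be the event that $D\leq\ell$, that $|\psi-m_i|\leq\ell^2h_i$ for all $j_0\leq i\leq j_1$, and that, if Step~2 is carried out,
\[ |\psi-m|\leq\ell^2h_j\qquad\text{and}\qquad|R|\leq\eta\delta/4. \]
Since $\delta h_j^{-3/2}\geq ah_{j_0}^{-1/2}\geq\ell^{11/10}$, Lemma~\ref{L:Cond}(i) shows that $\Omega^c$ is negligible. We always have $N\leq CDe^\ell$, so $\Omega^c$ contributes $o(1)$ to $\E N$.

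Let $\Gamma$ be the event that $D\leq\ell^{1/10}$ and $|\psi-m_i|\leq\ell^{1/10}h_i$ for all $j_0\leq i\leq j_1$. The variable $\psi-m_i$ is quadratic, with $L_2$-norm at most $Ch_i$ by Lemma~\ref{L:Cond}(i). By~\eqref{E:Chaos} and Lemma~\ref{L:Dens}(iii),
\begin{equation}\label{E:Gamma}
\Prob(\Gamma^c,\ \psi\in A)\leq\varepsilon_\ell\min(|A|,1),\qquad\varepsilon_\ell=C\ell\exp(-\ell^{1/20}/C).
\end{equation}
It follows that
\begin{equation}\label{E:Cont}
\begin{split}
\Prob(|m_i-x|<ah_i)&\leq\Prob(|\psi-x|\leq2ah_i)\\
&\quad+\Prob(\Gamma^c,\ |\psi-x|\leq2\ell^2h_i)+\Prob(\Omega^c)\leq Cah_i.
\end{split}
\end{equation}
Let $P_j$ be the probability that Step~2 is carried out at level $j$. Then $P_j\leq C\ell^{7/5}h_j$. This follows from~\eqref{E:Cont} for $j>j_0$ and is trivial for $j=j_0$.

\smallskip
\emph{The risk.} On $\Omega$, a wrong guess in Step~1 or Step~3 implies $|\psi-x|\leq\ell^2h_{j_1}$. Such guesses contribute at most $C\ell^4e^{-\ell}$ to the risk.

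A wrong guess in Step~2 means that $x$ lies between $\psi$ and $m$. On $\Omega$ this has two consequences. First, $|\psi-x|\leq\ell^2h_j\leq\ell^{3/5}$, so $|\phi(\psi)-\phi(x)|\leq h_je^{o(\ell)}$ by~\eqref{E:Phi}. Second, $|U|\geq(1-2\eta)\delta=z_js$ while $\sigma\leq s$. Given the data, this has probability at most $2e^{-z_j^2/2}\leq2e^{-\ell}h_j^{-2}$. Hence
\[ \rho_x\leq C\ell^4e^{-\ell}+e^{o(\ell)}\sum_jP_j\,h_j\,e^{-\ell}h_j^{-2}\leq e^{-\ell+o(\ell)}. \]

\smallskip
\emph{The number of observations.} By~\eqref{E:Cont}, Step~1 uses on average at most $2^{j_0}+\sum_i2^i\,Cah_i=O(\ell^{7/5})$ points.

Let $V=1/\max(|\psi-x|,h_{j_1})$. On $\Omega$, if Step~3 ends at a level $i>j$, then $|\psi-x|\leq4\ell^2h_i$. So Step~3 uses at most $4\ell^2V$ new points. On $\Omega$ we also have $1/V\leq2\ell^2\delta$ and $\Sigma^{3/2}\leq C\ell$, so Step~2 uses at most $C\ell^4V$ new points. By~\eqref{E:Gamma}, $\E[V;\Gamma^c]\leq C\ell\varepsilon_\ell$. Thus Steps~2 and~3 contribute $o(1)$ on $\Omega\cap\Gamma^c$.

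It remains to consider Steps~2 and~3 on $\Omega\cap\Gamma$. There $|\psi-m_j|\leq\ell^{-3/10}\delta$, so
\begin{equation}\label{E:Delta}
|\psi-x|=(1+o(1))\delta\geq h_j.
\end{equation}
Moreover $Dh_j^{1/3}=o(1)$. The numbers $y_i$ of Lemma~\ref{L:Cond}(ii) therefore satisfy $y_i\leq Y_I$ whenever $I_i\subset I$, and
\[ 3\sigma^2\leq\sum_IY_I^2h_j^3k_I^{-2}\leq3s^2. \]
So Step~3 is reached only if $|m-x|<(1-\eta)\delta$. By~\eqref{E:Delta} and the definition of $\Omega$ this implies $|U|\geq\eta\delta/4\geq\eta as/4$. Since $V\leq1/h_j$, Step~3 contributes at most
\[ \sum_jP_j\cdot2e^{-\eta^2a^2/32}\cdot4\ell^2/h_j=o(1). \]

For Step~2, note that on $\Gamma$
\[ \Sigma^{3/2}\leq J_\eta:=\left(\int_0^1(|w(t)B_t|+2\eta)^{2/3}dt\right)^{3/2}. \]
Put $u=\max(0,-\ln|\psi-x|)$. By~\eqref{E:Delta}, $u\leq j\ln2\leq\ell/2$, and so $z_j\leq z(u)+a$. Step~2 therefore contributes at most
\[ \frac{1+o(1)}{\sqrt3(1-2\eta)}\,\E\left[J_\eta\,\frac{z(u)+a}{|\psi-x|};\ |\psi-x|\geq e^{-\ell/2}\right]. \]
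We apply Lemma~\ref{L:Dens}(i) to $J_\eta$. The range $|\psi-x|\geq1/\ell$ gives $O(\sqrt\ell\ln\ell)$, and on the remaining range the density $f_{J_\eta}$ equals $f_{J_\eta}(c)+o(1)$. Using~\eqref{E:z} and $a\ell=o(\ell^{3/2})$, we obtain
\[ \E N\leq\frac{f_{J_\eta}(c)+o(1)}{1-2\eta}\left(\frac{2\ell}3\right)^{3/2}. \]
Finally $f_{J_\eta}(c)\to f_J(c)=K_\pt$ as $\eta\to0$, by dominated convergence in formula~\eqref{E:Polar} below.
\end{proof}

\section{Linear observations}\label{S:Lin}

\subsection{Optimality of the Karhunen-Lo\`eve coefficients}

We show that, after any $n$ observations, the conditional distribution of $\psi$ contains the distribution of $\psi-S_n=\sum_{k>n}Z_k^2$ as a convolution factor. The other factor then serves as a conditional distribution of $S_n$ given the data.

\begin{proof}[Proof of Theorem~\ref{T:Sim}]
Let $Y_0$ be the seed and $Y_1,Y_2,\dots$ the observed values, where the zero functional is observed once the rule has stopped. Write $Y^n=(Y_0,\dots,Y_n)$.

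Given $Y^n$, the square summable sequence $Z=(Z_k)$ is Gaussian. Its covariance operator is $\operatorname{diag}(\lambda_k)$ minus a non-negative operator of rank at most $n$. By the min-max principle, its positive eigenvalues $\gamma_1\geq\gamma_2\geq\dots$ satisfy
\begin{equation}\label{E:Inter}
\gamma_k\geq\lambda_{n+k},\qquad k\geq1.
\end{equation}
Let $b_k$ be the coordinates of the conditional mean along the corresponding eigenvectors, and $b_0$ the norm of its component in the kernel. Since $\psi=\|Z\|^2$, we have for $t\geq0$
\[ \E[e^{-t\psi}\mid Y^n]=e^{-tb_0^2}\prod_{k=1}^\infty(1+2t\gamma_k)^{-1/2}\exp\left(-\frac{tb_k^2}{1+2t\gamma_k}\right). \]
We divide by $L_n(t)=\E e^{-t(\psi-S_n)}=\prod_{k>n}(1+2t\lambda_k)^{-1/2}$. By Frullani's integral, the quotient equals $\exp(-tb_0^2-\int_0^\infty(1-e^{-tr})\,\theta(r)\,dr)$ with
\[ \theta(r)=\sum_{k=1}^\infty\left(\frac{e^{-r/(2\gamma_k)}-e^{-r/(2\lambda_{n+k})}}{2r}+\frac{b_k^2}{4\gamma_k^2}\,e^{-r/(2\gamma_k)}\right). \]
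Every term is non-negative by~\eqref{E:Inter}, and the quotient tends to $1$ as $t\downarrow0$. It is therefore the Laplace transform of an infinitely divisible probability measure $M_n(Y^n,\cdot)$ on $[0,\infty)$:
\begin{equation}\label{E:Factor}
\E[e^{-t\psi}\mid Y^n]=L_n(t)\int e^{-ts}M_n(Y^n,ds).
\end{equation}
The measure depends measurably on $Y^n$ because its Laplace transform does, and $M_0$ is the point mass at $0$.

Let $Q_n(y,dy')$ be the distribution of $Y_{n+1}$ given $Y^n=y$, and let $G_{n+1}$ be the distribution of $Z_{n+1}^2$, whose Laplace transform is $L_n/L_{n+1}$. The left-hand side of~\eqref{E:Factor} is a martingale in $n$. By uniqueness of Laplace transforms, for almost every $y$,
\[ \int Q_n(y,dy')\,M_{n+1}((y,y'),\cdot)=M_n(y,\cdot)*G_{n+1}. \]
Disintegration now yields a probability kernel $\tilde Q_n$ such that
\begin{equation}\label{E:Dis}
Q_n(y,dy')\,M_{n+1}((y,y'),ds)=(M_n(y,\cdot)*G_{n+1})(ds)\,\tilde Q_n(y,s,dy').
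\end{equation}

The new rule draws a seed $\tilde Y_0$ distributed as $Y_0$. After observing $Z_{n+1}$, it draws $\tilde Y_{n+1}$ from $\tilde Q_n(\tilde Y^n,S_{n+1},\cdot)$, using fresh randomness. It stops and decides as the given rule would on the data $\tilde Y^n$. For the analysis we let the recursion run for all $n$.

We claim that under $\Prob$ the pair $(\tilde Y^n,S_n)$ has distribution $\Prob(Y^n\in dy)M_n(y,ds)$. This holds for $n=0$. If it holds for $n$, then $S_{n+1}$ given $\tilde Y^n=y$ has distribution $M_n(y,\cdot)*G_{n+1}$, because $Z_{n+1}$ is independent of $(\tilde Y^n,S_n)$. Then~\eqref{E:Dis} gives the claim for $n+1$.

The variable $\psi-S_n$ is independent of $(\tilde Y^n,S_n)$. By~\eqref{E:Factor}, the pairs $(\tilde Y^n,\psi)$ and $(Y^n,\psi)$ thus have the same distribution under $H_0$. The likelihood ratio is a function of $\psi$, so they also have the same distribution under $H_1$. This proves the theorem, since the event that a rule stops at step $n$ with a given decision is determined by the data up to that step.
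\end{proof}

\subsection{The loss of power}

We write $m_n=\E[\psi\mid Z_1,\dots,Z_n]=S_n+\sum_{k>n}\lambda_k$ and $\tau_n^2=\sum_{k>n}\lambda_k^2$. By~\eqref{E:KL}, $\tau_n$ has exact order $n^{-3/2}$. The inequalities of Laurent and Massart~\cite[Lemma~1]{LM}, which pass to infinite sums in the limit, give for $y>0$
\begin{equation}\label{E:LM}
\begin{split}
\Prob(\psi-m_n>2\tau_n\sqrt y+2\lambda_{n+1}y)&\leq e^{-y},\\
\Prob(\psi-m_n<-2\tau_n\sqrt y)&\leq e^{-y}.
\end{split}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:Lin}]
We first show that $\rho_c\leq e^{-\ell}$ implies $\E N\geq(K_\lin-o(1))\sqrt\ell$. By Theorem~\ref{T:Sim} we may assume that the rule reads the $Z_k$ in order. Let it read on until $N'=\max(N,\lceil\ell^{1/4}\rceil)$ without changing its guess. Fix $\eta$, and let $E$ be the event that the guess is $\psi<c$, that $S_{N'}<c$, and that
\[ (N'+1)^2(c-S_{N'}+\eta)\leq2(1-\eta)\Lambda\ell. \]
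Given the data, $Z_{N'+1}$ is centered normal with variance $\lambda_{N'+1}$. By~\eqref{E:KL}, on $E$ we have $Z_{N'+1}^2>c-S_{N'}+\eta$ with conditional probability at least $e^{-(1-\eta/2)\ell}$. In that case $\psi>c+\eta$ and the guess is wrong. Hence $\Prob(E)\leq Ce^{-\eta\ell/2}$.

The probability of a wrong guess with $\psi<c-\eta$ is at most $Ce^{-\ell}$. Also $\psi-S_{N'}\leq\psi-S_{\lceil\ell^{1/4}\rceil}\leq\eta$ with probability $1-o(1)$. So, outside an event of probability $o(1)$, the inequality $\psi<c-\eta$ implies $(N'+1)^2(c-\psi+2\eta)>2(1-\eta)\Lambda\ell$. It follows that
\[ \frac{\E N}{\sqrt\ell}\geq\sqrt{2(1-\eta)\Lambda}\;\E[(c-\psi+2\eta)^{-1/2};\ \psi<c-\eta]-o(1). \]
As $\eta\to0$, the first term tends to $K_\lin$.

For the converse, let $|x-c|\leq1/\ell$, $n_0=\lceil\ell^{1/3}\rceil$ and $y_n=\ell+2\ln n$. Read the $Z_k$ in order, stop at the first $n\geq n_0$ with
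\[ m_n-x\notin\big[-2\tau_n\sqrt{y_n}-2\lambda_{n+1}y_n,\ 2\tau_n\sqrt{y_n}\,\big], \]
and guess according to the sign of $m_n-x$. By~\eqref{E:LM} the guess is wrong with probability at most $2\sum_ne^{-y_n}\leq4e^{-\ell}$. A wrong guess implies $S_{n_0}\leq x$, and the event $\psi-S_{n_0}>\sqrt\ell$ is negligible, by~\eqref{E:LM} with $y=\ell^{7/6}/C$. So~\eqref{E:Phi} gives $\rho_x\leq e^{-\ell+C\sqrt\ell}$.

The densities of the $m_n$ are uniformly bounded by Lemma~\ref{L:Dens}(ii), and $\sum_{n\geq n_0}(\tau_n\sqrt{y_n}+\lambda_{n+1}\ln n)=O(\ell^{1/3})$. Therefore
\[ \E N\leq O(\ell^{1/3})+\sum_{n\geq n_0}\Prob(0\leq x-m_n\leq2\lambda_{n+1}\ell). \]
For $n=\lceil s\sqrt\ell\,\rceil$ the summand is at most $\min(1,C/s^2)$ and converges to $\Prob(0\leq c-\psi\leq2\Lambda/s^2)$, uniformly in $x$. By dominated convergence,
\[ \frac{\E N}{\sqrt\ell}\leq\int_0^\infty\Prob(0\leq c-\psi\leq2\Lambda/s^2)\,ds+o(1)=K_\lin+o(1). \]
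Lemma~\ref{L:Risk} completes the proof.
\end{proof}

\section{Ornstein-Uhlenbeck processes and the case $\alpha_0+\alpha_1<1$}\label{S:OU}

Put $L=-\ln(1-T)$ and $O_s=e^{s/2}X_{1-e^{-s}}$ for $0\leq s\leq L$. By It\^o's formula, $O$ solves $dO_s=d\tilde W_s-aO_s\,ds$ with $O_0=0$, $a=\alpha-1/2$ and a Brownian motion $\tilde W$. This transformation preserves point rules and linear rules. Hence Theorems~\ref{T:Pt}--\ref{T:Lin} and Proposition~\ref{P:Fix} hold for testing two distinct rates $a_0,a_1\geq0$ of an Ornstein-Uhlenbeck process on $[0,L]$, with $\kappa=a_0+a_1$ and
\[ \psi=O_L^2+\kappa\int_0^LO_s^2\,ds,\qquad J=\left(\int_0^L|\kappa O_s|^{2/3}ds\right)^{3/2},\qquad\Lambda=\frac{\kappa L^2}{\pi^2}. \]

If $\alpha_0+\alpha_1=1$, the single value $X_T$ is sufficient~\cite{Gor}. Below this value the analogue of Theorem~\ref{T:Sim} fails at the first observation.

\begin{prop}\label{P:Neg}
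Let $\alpha_0,\alpha_1\geq0$ be distinct with $\alpha_0+\alpha_1<1$. For every continuous linear functional $Y$ there is a test based on one linear observation whose level and power are not those of any randomized test based on $Y$.
\end{prop}

\begin{proof}
By symmetry let $a_0<a_1$, where $a_i=\alpha_i-1/2$. Since $a_0+a_1<0$, we have $|a_1|<|a_0|$. The variance $\int_0^Le^{-2as}ds$ of $O_L$ is strictly larger under $H_0$. The conditional variance of $O_{L/2}$ given $O_L$ is $\tanh(aL/2)/(2a)$, read as $L/4$ for $a=0$, and it decreases strictly in $|a|$. Let $b$ be the regression coefficient of $O_{L/2}$ on $O_L$ under $H_0$. Then $O_{L/2}-bO_L$ has strictly larger variance under $H_1$.

The two distributions of $Y$ are centered normal and equivalent. So for some $i\in\{0,1\}$, its distribution under $H_i$ is bounded by a constant multiple of its distribution under $H_{1-i}$. The rejection probabilities of every randomized test based on $Y$ obey the same bound. Choose a functional $Y'$ with strictly larger variance under $H_i$. For large $y$, the test that rejects when $|Y'|>y$ violates this bound.
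\end{proof}

\section{Remaining proofs}\label{S:Details}

\begin{proof}[Proof of Lemma~\ref{L:Dens}]
Write $(Z_1,Z_2)=\sqrt r(\cos\vartheta,\sin\vartheta)$. The pair $(r,\vartheta)$ has the density
\[ p(r,\vartheta)=\frac1{4\pi\sqrt{\lambda_1\lambda_2}}\exp\left(-\frac r2\Big(\frac{\cos^2\vartheta}{\lambda_1}+\frac{\sin^2\vartheta}{\lambda_2}\Big)\right). \]
It is independent of $X'=X-Z_1e_1-Z_2e_2$, which determines $\psi'=\psi-r$. With $e_\vartheta=e_1\cos\vartheta+e_2\sin\vartheta$, conditioning on $X'$ gives
\begin{equation}\label{E:Polar}
f_F(y)=\E\left[\int_0^{2\pi}F\big(X'+\sqrt{y-\psi'}\,e_\vartheta\big)\,p(y-\psi',\vartheta)\,d\vartheta;\ \psi'<y\right].
\end{equation}
The variable $\psi'=\sum_{k\geq3}Z_k^2$ has no atoms, and $\Prob(\psi'<y)>0$ for every $y>0$. So~(i) follows by dominated convergence.

The density of $r$ is at most $Ce^{-r/C}$ and is bounded below on $(0,2c]$. Both $\psi$ and $S_n$ are the sum of $r$ and an independent variable that lies between $0$ and $\psi'$. This gives~(ii).

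For~(iii) assume $\|Y\|_2=1$ and expand $Y$ in the six orthonormal Hermite polynomials of degree at most two in $(Z_1,Z_2)$. The coefficients are quadratic functionals of $X'$ of norm at most $1$. By~\eqref{E:Chaos}, $|Y|\leq(1+r)Y'$ for a functional $Y'$ of $X'$ with $\Prob(Y'>y)\leq Ce^{-y/C}$. The variable $D$ has a bound of the same form, by Fernique's theorem and the smoothness of $e_1,e_2$. If $(1+r)Y'>y$, then $1+r>\sqrt y$ or $Y'>\sqrt y$. Conditioning on $X'$, we get
\[ \Prob((1+r)Y'>y,\ r+\psi'\in A)\leq C|A|\big(e^{-(\sqrt y-1)/C}+\Prob(Y'>\sqrt y)\big). \qedhere \]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:Risk}]
Let $\chi$ and $\chi^*$ be the indicators of rejection for a given test and for the Neyman--Pearson test. The loss of power is
\begin{equation}\label{E:NP}
\E[\phi(\psi)(\chi^*-\chi)]=\rho_c+\phi(c)(q-\E\chi),
\end{equation}
which proves~(i).

If $|x-c|\leq1$ and $\rho_x\leq\varepsilon\leq1$, then by~\eqref{E:Phi} the guess is wrong with probability at most $\Prob(|\psi-x|\leq\sqrt\varepsilon)+C\sqrt\varepsilon\leq C_0\sqrt\varepsilon$. Take $C_1=2C_0/f(c)$. The exact tests with thresholds $c\pm C_1\sqrt\varepsilon$ have levels on opposite sides of $q$, at distance $(2C_0+o(1))\sqrt\varepsilon$. So the levels of the two given rules also lie on opposite sides of $q$, and some mixture has level exactly $q$. Each of the two rules satisfies
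\[ \rho_c\leq\rho_x+|\phi(x)-\phi(c)|\,C_0\sqrt\varepsilon+\E\big[|\phi(\psi)-\phi(c)|;\ |\psi-c|\leq C_1\sqrt\varepsilon\big]\leq C\varepsilon. \]
Now~(ii) follows from~\eqref{E:NP}.

By~\eqref{E:KL}, $\E e^{t\psi}$ is finite if and only if $2t\lambda_1<1$. This is an open condition and $\E\phi(\psi)=1$, which gives~(iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:Cond}]
Given $\G$, the process $\beta=B-\hat B$ consists of independent Brownian bridges on the intervals $I_i$. We take
\[ U=2\int_0^1w\hat B\beta\,dt,\qquad R=\int_0^1w\,\big(\beta^2-\E[\beta^2\mid\G]\big)\,dt. \]
Then $\E[R^2\mid\G]\leq C\sum_i|I_i|^4\leq Ch^3$, and~\eqref{E:Chaos} gives the tail bound in~(i).

For a fixed function $v$ on $I_i$, let $\|v\|_i$ be $\sqrt3|I_i|^{-3/2}$ times the conditional standard deviation of $2\int_{I_i}v\beta\,dt$. This is a seminorm. It satisfies $\|1\|_i=1$, because $\int_{I_i}\beta\,dt$ has variance $|I_i|^3/12$. The covariance of $\beta$ is non-negative, so $\|v\|_i\leq\sup|v|$. Put $y_i=\|w\hat B\|_i$. Then $3\sigma^2=\sum_iy_i^2|I_i|^3$, which gives the bound on $\sigma$. Part~(ii) follows because $|w(s)\hat B_s-w(t)B_t|\leq CDh^{1/3}$ for $s,t\in I_i$.

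By~(ii) and H\"older's inequality,
\[ J^{2/3}-C(Dh^{1/3})^{2/3}\leq\sum_iy_i^{2/3}|I_i|\leq(3\sigma^2)^{1/3}k^{2/3}. \]
Since $\max(a-b,0)^{3/2}\geq a^{3/2}-\frac32a^{1/2}b$ for $a,b\geq0$, and $J\leq CD$, we obtain~(iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:Fix}]
For the upper bounds, observe either $B$ on the grid $\{i/n\}$ or $Z_1,\dots,Z_n$. Let $m^\circ$ be the conditional expectation of $\psi$, and guess according to the sign of $m^\circ-x$. The quadratic variable $Y=\psi-m^\circ$ has norm at most $s$, where $s=C/n$ or $s=Cn^{-3/2}$ respectively. A wrong guess implies $|\psi-x|\leq|Y|$. The event $|Y|>1$ contributes $O(e^{-1/(Cs)})$ to the risk, by~\eqref{E:Chaos} and Lemma~\ref{L:Risk}(iii). By Lemma~\ref{L:Dens}(iii) the rest contributes at most
\[ C\sum_{k\geq1}ks\,\Prob\big(|Y|>(k-1)s,\ |\psi-x|\leq ks\big)\leq Cs^2, \]
uniformly for $|x-c|\leq1$. Lemma~\ref{L:Risk}(ii) gives the upper bounds.

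For the lower bounds it suffices to bound $\rho_c$. For linear rules we may assume, by Theorem~\ref{T:Sim}, that the guess depends only on $Z_1,\dots,Z_n$ and the seed. By Lemma~\ref{L:Dens}(ii), $\Prob(|m_n-c|\leq\tau_n)\geq\tau_n/C$ for large $n$. The variable $(\psi-m_n)/\tau_n$ is independent of the data. It is asymptotically normal with variance $2$, since $\lambda_{n+1}/\tau_n\to0$. Hence $\rho_c\geq\tau_n^2/C$.

For a point rule, add the grid $\{i/n\}$ to its observations and apply Lemma~\ref{L:Cond}, with $k\leq2n$ and $h\leq1/n$. Let $m^\circ$ be the conditional expectation of $\psi$ given the grid alone. By Lemma~\ref{L:Dens} there is a constant $M$ such that, for large $n$, the event
\[ E=\{|\psi-c|\leq1/n,\ |\psi-m^\circ|\leq M/n,\ D\leq M\} \]
has probability at least $f(c)/n$. The paths with $D\leq M$ and $\psi\geq c/2$ form a compact set on which $J$ is positive. So Lemma~\ref{L:Cond}(iii) gives $\sigma\geq1/(Cn)$ on $E$.

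The event $E'=\{|m^\circ-c|\leq(M+1)/n,\ \max_i|B_{i/n}|\leq M\}$ contains $E$ and is determined by the grid. On $E'$ the variance of $\psi$ given the grid, and hence that of $m$, is at most $C/n^2$. Chebyshev's inequality and the boundedness of $f$ give first $\Prob(E')\leq C/n$, and then $\Prob(E',\ |m-m^\circ|>M'/n)\leq f(c)/(2n)$ for a large constant $M'$. With probability at least $f(c)/(2n)$ we therefore have $\sigma\geq1/(Cn)$ and $|m-c|\leq C\sigma$. On this $\G$-measurable event, Lemma~\ref{L:Cond}(i) shows that $\psi\geq c+\sigma$ and $\psi\leq c-\sigma$ both have conditional probability at least $1/C$ for large $n$. Hence $\rho_c\geq1/(Cn^2)$.
\end{proof}

\end{document}
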